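\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\bR{\mathbb{R}}
\newcommand\cC{\mathcal{C}}
\newcommand\ep{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1.}\quad}

\begin{document}

\title[Universal Approximation by Multiplicative Networks]
{Universal Approximation by Multiplicative Neural Networks:\\
A Short Proof via Taylor's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A theorem of Choi and Han states that multiplicative neural networks with any nonzero activation in $H_p^\gamma(\bR)$ are dense in $H_p^\gamma(\bR^m)$, for $\gamma\ge0$ and $1<p<\infty$. We give a short direct proof that treats all such activations at once, including those that have mean zero or are not integrable.

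The proof rests on one observation. If a smoothing $u$ of the activation has a positive maximum at the origin, then $(u(0)-u(x))/x^2$ is nonnegative and integrable, and Taylor's formula writes it as an average of dilates of $u''$. Hence the closure of the set of networks contains a mollifier.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The first mathematical question about a network architecture is which functions it can approximate. For additive networks
\begin{equation}
\label{eq:additive}
G(x)=\sum_{j=1}^n\alpha_j\,\sigma(w_j^Tx+b_j),\qquad x=(x^1,\dots,x^m),
\end{equation}
Cybenko \cite{Cyb} proved density in $C([0,1]^m)$ whenever $\sigma$ is continuous and sigmoidal. Each term of \eqref{eq:additive} is constant along hyperplanes, so for $m\ge2$ it is not localized. Choi and Han \cite{CH} replace it by a product of $m$ activations in linearly independent directions. Their main theorem, restated as Theorem~\ref{thm:main} below, asserts that sums of such products are dense in Bessel potential spaces on all of $\bR^m$.

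Approximation by translates and dilates of one function has a long history. If the function is integrable with nonzero integral, it generates an approximate identity. This is the setting of Park and Sandberg \cite{PS} in $L_p$, and of Bui and Laugesen \cite{BuL} in Sobolev spaces. Without that hypothesis, the closest earlier work is by Harasymiv \cite{Har67}. He proved that for $1<p<\infty$ and nonzero $g\in L_p(\bR^m)$, the functions $g(a_1x^1+b_1,\dots,a_mx^m+b_m)$, $a_i\ne0$, span a dense subspace. This contains the case $\gamma=0$ of Theorem~\ref{thm:main}. He later studied general spaces of tempered distributions \cite{Har69,Har74}; the method of \cite{Har74} is to locate the Fourier support of an annihilating functional by means of a cancellation theorem. Probst and Schneider \cite{PrS} showed that $L_2(\bR^m)$ has no nontrivial closed affine-invariant subspace, using the Fourier description of translation-invariant subspaces and the Lebesgue density theorem.

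The argument in \cite{CH} has two stages. For $\sigma\in C_c^\infty(\bR)$, it produces an annihilating functional by the Hahn--Banach theorem and mollifies it in a space of negative order, with a product of copies of $\sigma$ as kernel. It then approximates a general $\sigma$ by test functions. The first stage needs $\int\sigma\neq0$, and the second does not remove this restriction; see Remark~\ref{rem:comparison}.

Our contribution is a simpler proof that covers every activation. We write down a nonnegative mollifier in the closed span of the translates and dilates of $\sigma$, and then mollify the target function. There is no duality argument, no study of Fourier supports, and no division into cases.

We first fix the function spaces. Functions are real-valued, except in Lemma~\ref{lem:classical}(i) and the estimate to which it is applied. Throughout, $\gamma\ge0$ and $1<p<\infty$, and $W_p^k$ is the usual Sobolev space, with $W_p^0=L_p$.

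\begin{definition}[Bessel potential space]
The space $H_p^\gamma(\bR^m)$ consists of those $f\in L_p(\bR^m)$ for which $(1-\Delta)^{\gamma/2}f\in L_p(\bR^m)$. Its norm is
\[
\|f\|_{H_p^\gamma(\bR^m)}:=\|(1-\Delta)^{\gamma/2}f\|_{L_p(\bR^m)}.
\]
\end{definition}

\begin{remark}[Translations and averages]
\label{rem:averages}
The operator $(1-\Delta)^{\gamma/2}$ commutes with translations and is an automorphism of the Schwartz class. Thus, as in $L_p$, translations act isometrically and continuously on $H_p^\gamma$, and $C_c^\infty$ is dense.

A closed subspace $X\subset H_p^\gamma$ contains the Bochner integral of any continuous $X$-valued function with integrable norm. In particular, if $X$ contains all translates of $g$, then
\begin{equation}
\label{eq:convolution}
g*\varphi=\int\varphi(y)\,g(\cdot-y)\,dy\in X\qquad\text{for all }\varphi\in C_c^\infty.
\end{equation}
The Bochner integrals in this paper agree with the pointwise ones, as one sees by pairing with a test function and using Fubini's theorem.
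\end{remark}

\begin{definition}[Zygmund space]
Write $s>0$ as $s=\ell+\alpha$, with $\ell\in\{0,1,\dots\}$ and $\alpha\in(0,1]$. The space $\cC^s(\bR^m)$ consists of those $f\in C^\ell(\bR^m)$ with finite norm
\[
\sum_{|\beta|\le\ell}\sup_x|D^\beta f(x)|
+\sum_{|\beta|=\ell}\sup_{x,\,h\ne0}
\frac{|D^\beta f(x+h)+D^\beta f(x-h)-2D^\beta f(x)|}{|h|^\alpha}.
\]
\end{definition}

We quote two textbook facts. Both are norm inequalities, and neither concerns density.

\begin{lemma}
\label{lem:classical}
\leavevmode
\begin{enumerate}[(i)]
\item \textup{(Interpolation.)} Let $k>\gamma$ be an integer. Suppose that an $m$-linear map $T:L_p(\bR)^m\to L_p(\bR^m)$ between the complex spaces satisfies
\[
\|T(v_1,\dots,v_m)\|_{W_p^j(\bR^m)}\le A\prod_{i=1}^m\|v_i\|_{W_p^j(\bR)}
\qquad\text{for }j=0\text{ and }j=k.
\]
Then the same bound holds with $H_p^\gamma$ in place of $W_p^j$ and $NA$ in place of $A$, where $N=N(m,p,\gamma,k)$.
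\item \textup{(Sobolev embedding.)} If $\gamma>m/p$, then $H_p^\gamma(\bR^m)$ embeds continuously into $\cC^{\gamma-m/p}(\bR^m)$.
\end{enumerate}
\end{lemma}

Part (i) is Calder\'on's multilinear interpolation theorem \cite[Theorem~4.4.1]{BeL}, together with the identities $H_p^k=W_p^k$ \cite[Chapter~V, Theorem~3]{St} and $[L_p,H_p^k]_{\gamma/k}=H_p^\gamma$ for $0<\gamma<k$ \cite[Theorem~6.4.5]{BeL}. For part (ii), see \cite[Sections~2.5.6, 2.5.7 and~2.7.1]{Tr}. We need (i) only to reach noninteger $\gamma$, and (ii) only for the last assertion of the theorem.

\begin{theorem}[{\cite[Theorem~1.8]{CH}}]
\label{thm:main}
Fix $\gamma\ge0$, $1<p<\infty$, and a nonzero $\sigma\in H_p^\gamma(\bR)$. Let $S$ be the linear span of the multiplicative units
\begin{equation}
\label{eq:unit}
x\mapsto\prod_{i=1}^m\sigma(w_i^Tx+b_i),\qquad x\in\bR^m,
\end{equation}
where $b\in\bR^m$ and $W=[w_1\ \cdots\ w_m]^T$ is an invertible real matrix. Then $S$ is a dense subspace of $H_p^\gamma(\bR^m)$: for every $f\in H_p^\gamma(\bR^m)$ and $\ep>0$, some $F\in S$ satisfies
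\[
\|F-f\|_{H_p^\gamma(\bR^m)}\le\ep.
\]
When $\gamma>m/p$, the function $f$ lies in $\cC^{\gamma-m/p}(\bR^m)$, and $F$ can be chosen so that also $\|F-f\|_{\cC^{\gamma-m/p}(\bR^m)}\le\ep$.
\end{theorem}

\begin{remark}[Sources of the ideas]
The use of a product kernel as a mollifier is taken from \cite{CH}. Smoothing the activation by convolution is a device of Leshno, Lin, Pinkus and Schocken \cite{LLPS}. Integrating dilates to obtain an approximate identity underlies Calder\'on's reproducing formula \cite{Cal}, and van Nuland \cite{vN} obtains decaying functions by averaging neurons over rotations. The way we bound an average of dilates is the usual proof of Hardy's inequality. The step we have not seen elsewhere is the expansion \eqref{eq:taylor} at a maximum point, which gives positivity and integrability together.
\end{remark}

\section{Theoretical Analysis}
\label{sec:theory}

We prove the theorem in three steps and then comment on the argument.

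\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an integer $k>\gamma$. Constants $N$ depend only on $m,p,\gamma,k$.

\step{Step 1. Products are bounded}
For invertible $W$ and $b\in\bR^m$,
\begin{equation}
\label{eq:product}
\Big\|\prod_{i=1}^m v_i(w_i^T\cdot+b_i)\Big\|_{H_p^\gamma(\bR^m)}
\le N\,\frac{(1+|W|)^k}{|\det W|^{1/p}}\prod_{i=1}^m\|v_i\|_{H_p^\gamma(\bR)}.
\end{equation}
Indeed, the function on the left is $U(Wx+b)$, where $U(y)=\prod_iv_i(y^i)$. For $v_i\in W_p^j(\bR)$ and $|\beta|\le j$, Fubini's theorem gives $\|D^\beta U\|_{L_p}=\prod_i\|v_i^{(\beta_i)}\|_{L_p}$. The chain rule and the substitution $y=Wx+b$ therefore give \eqref{eq:product} with $W_p^j$ in place of $H_p^\gamma$, for $0\le j\le k$. Now apply Lemma~\ref{lem:classical}(i).

In particular, $S\subset H_p^\gamma(\bR^m)$. We write $\overline S$ for its closure.

\step{Step 2. A mollifier on the line}
Let $V\subset H_p^\gamma(\bR)$ be the closed span of the functions $\sigma(a\cdot+b)$, with $a>0$ and $b\in\bR$. By \eqref{eq:product} with $m=1$, the maps $v\mapsto v(a\cdot+b)$ are bounded, so they preserve $V$. We construct $\kappa\in V$ with $\kappa\ge0$ and $\int\kappa=1$.

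Since $\sigma\ne0$, there is $\varphi\in C_c^\infty(\bR)$ such that $u:=\sigma*\varphi$ is positive somewhere. The function $u$ is smooth, and it tends to zero at infinity by H\"older's inequality, because $\sigma\in L_p(\bR)$. Hence $u$ attains a positive maximum. After translating $\varphi$, we may assume that it does so at the origin. Then $u'(0)=0$, and Taylor's formula gives
\begin{equation}
\label{eq:taylor}
\kappa(x):=-\int_0^1(1-t)\,u''(tx)\,dt=\frac{u(0)-u(x)}{x^2},
\end{equation}
where the second equality is for $x\neq0$.

The function $\kappa$ is continuous, and the quotient shows that $\kappa\ge0$ and $x^2\kappa(x)\to u(0)>0$ as $|x|\to\infty$. Thus $0<\int\kappa<\infty$. Multiplying $\varphi$ by a positive constant, we arrange that $\int\kappa=1$.

The integral in \eqref{eq:taylor} shows that $\kappa\in V$. Indeed, $u''=\sigma*\varphi''\in V$ by \eqref{eq:convolution}. Hence $u''(t\,\cdot)\in V$, and \eqref{eq:product} gives
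\[
\|u''(t\,\cdot)\|_{H_p^\gamma(\bR)}\le N\,t^{-1/p}\,\|u''\|_{H_p^\gamma(\bR)},\qquad 0<t\le1.
\]
This bound is integrable because $p>1$. Moreover, $t\mapsto v(t\,\cdot)$ is continuous on $(0,1]$ for every $v\in H_p^\gamma(\bR)$: this is clear for $v\in C_c^\infty$, and extends by density and \eqref{eq:product}. So the integral converges in $V$.

\step{Step 3. Mollification of the target}
The multilinear map $(v_1,\dots,v_m)\mapsto\prod_iv_i(x^i)$ takes values in $S$ when each $v_i$ is a finite linear combination of the functions $\sigma(a\cdot+b)$, $a>0$. It is continuous by \eqref{eq:product}, so it sends $V^m$ into $\overline S$. Consequently, $\overline S$ contains all translates of
\[
K_\delta(x):=\delta^{-m}\prod_{i=1}^m\kappa(x^i/\delta),\qquad\delta>0.
\]
For $f\in C_c^\infty(\bR^m)$, we get $K_\delta*f\in\overline S$ from \eqref{eq:convolution}. Since $K_1\ge0$ and $\int K_1=1$, dominated convergence gives
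\[
\|K_\delta*f-f\|_{H_p^\gamma(\bR^m)}
\le\int_{\bR^m}K_1(y)\,\|f(\cdot-\delta y)-f\|_{H_p^\gamma(\bR^m)}\,dy\longrightarrow0
\]
as $\delta\to0$. Thus $\overline S$ contains $C_c^\infty(\bR^m)$, and so $\overline S=H_p^\gamma(\bR^m)$.

Finally, let $\gamma>m/p$, and let $C\ge1$ bound the norm of the embedding in Lemma~\ref{lem:classical}(ii). Every $f\in H_p^\gamma(\bR^m)$ then lies in $\cC^{\gamma-m/p}(\bR^m)$, and any $F\in S$ with $\|F-f\|_{H_p^\gamma(\bR^m)}\le\ep/C$ satisfies both required inequalities.
\end{proof}

\begin{remark}[An activation with mean zero]
The function $\sigma(x)=(1-x^2)/(1+x^2)^2$ has integral zero, so no multiple of it is a mollifier. It is already smooth and has its maximum at the origin. Taking $u=\sigma$ in \eqref{eq:taylor} gives the positive kernel
\[
\kappa(x)=\frac{3+x^2}{(1+x^2)^2},\qquad\int_\bR\kappa(x)\,dx=2\pi.
\]
\end{remark}

\begin{remark}[Role of the condition $p>1$]
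Step 2 depends on the convergence of $\int_0^1t^{-1/p}\,dt$, and the theorem itself fails in $L_1(\bR^m)$. If $\sigma\in L_1(\bR)$ has integral zero, then so does every unit \eqref{eq:unit}, and hence every $L_1$-limit of networks.
\end{remark}

\begin{remark}[Which weight matrices are needed]
\label{rem:weights}
The proof uses only diagonal matrices $W$ with positive diagonal entries, so these already give density. Scalar matrices $W=aI$ do not suffice in general. Take $m=2$ and a nonzero real Schwartz function $\sigma$ whose Fourier transform is supported in $\{1\le|\xi|\le2\}$. Every unit $\sigma(ax^1+b_1)\sigma(ax^2+b_2)$ with $a\ne0$ has Fourier support in the closed cone $\{|\xi^1|\le2|\xi^2|\}$. This property passes to linear combinations and their limits, so these units do not span a dense subspace.
\end{remark}

\begin{remark}[Comparison with the original argument]
\label{rem:comparison}
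The kernel in \cite[(2.2)]{CH} is $\|\sigma\|_{L_1}^{-m}\prod_i\sigma(x^i)$. Mollifications with this kernel converge to $(\int\sigma/\|\sigma\|_{L_1})^m$ times the distribution being mollified, which gives no information when $\int\sigma=0$. In the later passage from test functions $\sigma_\ell$ to $\sigma$, the network depends on $\ell$, and hence so does the constant in the error bound. Both stages use only scalar weight matrices, so Remark~\ref{rem:weights} shows that a further ingredient is necessary. Here that ingredient is \eqref{eq:taylor}, applied in each coordinate separately.
\end{remark}

\end{document}
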